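# The Expressive Power of Truncated Alternating Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Differentiation (Alt-Diff) evaluates an optimization layer by running ADMM for finitely many steps and differentiating those steps. An exact layer whose input is the linear term of its objective is a proximal map. We ask which maps the truncated layer can compute, and answer this up to approximation. Fix any polyhedral projection as the exact layer on a ball of inputs in $\mathbb R^n$. Among quadratic programs with $9n+7$ variables and this exact layer, the truncated layers approximate every Lipschitz map together with its Jacobian. Averaging restores structure by an exact amount: averages over the last fraction $\beta$ of the iterates can approximate $F$ if and only if $2F-\mathrm{id}$ is $\beta^{-1/2}$-Lipschitz. In particular, the closure of the fully averaged layers is the set of all firmly nonexpansive maps. We also show that the Lipschitz constant of the $k$-th iterate is at most $(1+o(1))\sqrt{k/8}$, and that this constant is optimal for $n\ge2$.

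## 1 Introduction

Optimization layers let a network inherit the properties of a convex program [2, 3]. A projection layer such as constrained Sparsemax, for instance, is monotone and 1-Lipschitz, and its Jacobian is symmetric. These properties do not depend on how the feasible set is written.

Sun et al. [1] introduced Alt-Diff to make such layers cheaper when there are many constraints. It propagates Jacobians through the ADMM updates and may stop early. The network is then trained through the map from the input to an iterate. This map does depend on how the program is written, because auxiliary variables and redundant inequalities change the iterates even when they leave the solution unchanged.

This raises a question: **which properties of the exact layer does the truncated layer keep?** Our contributions are as follows.

- We show that truncated Alt-Diff is universal, in values and Jacobians, even when the exact layer is prescribed. The number of variables does not depend on the accuracy.
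- We characterize the maps that averaged Alt-Diff can approximate. The full average is always firmly nonexpansive, and has no other restriction. Discarding any fixed positive fraction of the early iterates forfeits the guarantee of monotonicity.
- We determine the worst-case growth of the Jacobian with depth, including the leading constant.

## 2 Related work

**Differentiation through solvers.** Convergence of unrolled derivatives is known for nonsmooth contractions, with rates [4, 5]. Scieur et al. [6] quantify the initial growth of the Jacobian error on unconstrained quadratics. Chouzenoux et al. [7] bound the Lipschitz constants of unfolded forward–backward networks. These works give estimates for a given problem. We determine the closure of the class of truncated layers over all problems.

**Expressive power.** Representation results for exact layers appear in [2, 8]. Pesquet et al. [10] approximate a subclass of the firmly nonexpansive maps by networks. The closest results are those of Goujon [11] and of Murari, Furuya and Schönlieb [12]. They prove that norm-constrained networks are dense in the vector-valued 1-Lipschitz maps, a problem going back to Anil et al. [9]. Like our proof, Goujon's moves a finite sample through a lifted space, which it does by a chain of proximal maps. Those networks may use new weights at each layer. Here every step must be the same ADMM step of one convex program, and the limit is prescribed. We obtain density under these restrictions, with Jacobians, and find the exact threshold for each averaging window.

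**Tools.** Our upper bound applies the standard ADMM Lyapunov argument [13] to two runs; it is a form of incremental passivity [14]. Convex problems with prescribed trajectories are constructed in [15]. Our rotating variables are analogous to the use of time variation to break reciprocity in circuits [16]. For Jacobians we use the Nash–Kuiper theorem [17, 18].

## 3 Preliminary: Truncated optimization layers

We consider programs with input $\theta\in\mathbb R^n$, output $x\in\mathbb R^n$ and optional auxiliary variables $y$:
$$
\min_{w=(x,y)}\ f(w;\theta)=\tfrac12\|x-\theta\|^2+\phi(w)\qquad\text{s.t.}\quad Aw=b,\quad Gw\le h. \tag{1}
$$

**Definition 3.1** (Formulation). A *formulation* is a feasible program (1) in which $\phi$ is convex and $C^2$, and $f$ is strongly convex in $w$. It is *quadratic* if $\phi$ is. Its *exact layer* is the map $\theta\mapsto x^\star(\theta)$.

After rescaling, this covers every $C^2$ strongly convex objective whose linear coefficient is the input. Minimizing over $y$ shows that $x^\star$ is a proximal map. It is therefore the gradient of a convex function, and it is *firmly nonexpansive*, meaning that $2x^\star-\mathrm{id}$ is 1-Lipschitz.

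Running ADMM with penalty $\rho$ gives the same $w_j$ as running it with penalty 1 after multiplying $(A,b,G,h)$ by $\sqrt\rho$. We therefore take $\rho=1$, and all results hold for every fixed $\rho>0$. Starting from zero slacks and multipliers, the forward pass of [1] can be written as
$$
\begin{aligned}
&\nabla f(w_j;\theta)+A^T\lambda_j+G^T(z_j+s_{j-1})=0,\\
&\lambda_j=\lambda_{j-1}+Aw_j-b,\qquad z_j=\nu_{j-1}+Gw_j-h,\\
&\nu_j=\mathrm{ReLU}(z_j),\qquad s_j=\mathrm{ReLU}(-z_j),
\end{aligned} \tag{2}
$$
with $\lambda_0=0$ and $z_0=0$. Alt-Diff applies the chain rule to (2) with the mask $\mathbf 1[s_j>0]$, the convention used in the appendix of [1]. By the chain rule for the positive part of a Lipschitz function, it returns the Jacobian $\partial x_j:=\partial x_j/\partial\theta$ at almost every input.

**Definition 3.2** (Truncated and averaged layers). The *truncated layer* of depth $k$ is $\theta\mapsto x_k(\theta)$. For $\beta\in(0,1]$, let $W$ consist of the last $\lceil\beta k\rceil$ indices in $\{1,\dots,k\}$. The *$\beta$-averaged layer* is
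$$
\bar x_{k,\beta}=\frac1{|W|}\sum_{j\in W}x_j .
$$

Averaging requires only running sums of $x_j$ and $\partial x_j$.

Throughout, $K\subset\mathbb R^n$ is a closed ball of positive radius, and matrices carry the Frobenius norm. For a Lipschitz map $F$ on $K$ we put
$$
\|F\|_K=\sup_K\|F\|+\|\partial F\|_{L^2(K)} .
$$

## 4 Expressive power of truncated Alt-Diff

### 4.1 Bounds for every formulation

**Theorem 4.1** (Sensitivity of truncated Alt-Diff). For every formulation, every $k\ge1$ and every $\beta\in(0,1]$,
$$
\mathrm{Lip}(2\bar x_{k,\beta}-\mathrm{id})\le\beta^{-1/2},
\qquad
\mathrm{Lip}(2x_k-\mathrm{id})\le\sqrt{(k+1)/2}.
$$

The proof is in Appendix A. The bounds do not depend on the number or conditioning of the constraints, and they need no constraint qualification.

### 4.2 Characterization of the attainable layers

Our main result says that the first bound is the only restriction on averaged layers, even when the exact layer is known.

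**Theorem 4.2** (Attainable layers). Let $\beta\in(0,1]$ and $F:K\to\mathbb R^n$. Let $\Pi$ be the projection onto any nonempty polyhedron $C_0\subset\mathbb R^n$. The following are equivalent.

1. The map $2F-\mathrm{id}$ is $\beta^{-1/2}$-Lipschitz.
2. The map $F$ is a pointwise limit on $K$ of $\beta$-averaged layers, with the formulation and depth allowed to vary.
3. The map $F$ is Lipschitz, and for every $\varepsilon>0$ there are arbitrarily large $k$ for which some quadratic formulation with $9n+7$ variables satisfies
$$
x^\star=\Pi\ \text{ on }K,
\qquad
\frac1{|W|}\sum_{j\in W}\|x_j-F\|_K^2\le\varepsilon .
$$

Thus most iterates in the window are close to $F$, together with their Jacobians, although the program's solution is exactly $\Pi$.

The proof is in Appendices B and C and has four ingredients.

- Redundant box constraints act in (2) as a proximal term, so ADMM can imitate a projected gradient flow.
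- Two clock variables let a single polytope impose different constraints at different times.
- Rotating variables cancel the antisymmetric part of a monotone field, which removes the restriction to gradients.
- An isometric lift of $F$ makes the estimate behind Theorem 4.1 tight, which forces the Jacobians to converge.

**Corollary 4.3** (Universality of the last iterate). For every Lipschitz $F:K\to\mathbb R^n$, every polyhedral projection $\Pi$ and every $\varepsilon>0$, there are a quadratic formulation with $9n+7$ variables and a depth $k$ such that
$$
x^\star=\Pi\ \text{ on }K,\qquad \|x_k-F\|_K\le\varepsilon .
$$
Given a tolerance in $(0,1/2)$, one more variable makes the relative-change test of [1] stop at this depth for every $\theta\in K$.

The proof is in Appendix C.3. Taking $\beta=1$ in Theorem 4.2 gives the opposite extreme.

**Corollary 4.4** (The full average). The uniform closure on $K$ of the layers $\bar x_{k,1}$ is the set of all firmly nonexpansive maps $K\to\mathbb R^n$.

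### 4.3 Growth of the Jacobian with depth

Let $\Gamma_k$ be the supremum of $\mathrm{Lip}(x_k)$ over all formulations with output dimension $n$. The corresponding quantity for exact layers is 1.

**Theorem 4.5** (Worst-case growth). For $n\ge2$ and $k\ge2$,
$$
\frac{\sqrt{k-1}}4\le\Gamma_k\le\frac12+\sqrt{\frac{k+1}8},
\qquad\text{and}\qquad
\limsup_{k\to\infty}\frac{\Gamma_k}{\sqrt k}=\frac1{\sqrt8}.
$$

The proof is in Appendix D.

## 5 Examples

### 5.1 Reversed gradients

Let $C_0$ be a box containing $K$, so that the exact layer is the identity on $K$. Apply Corollary 4.3 with $F=-\mathrm{id}$. Outside a set of arbitrarily small measure, the cosine between the Alt-Diff Jacobian and the true Jacobian is then arbitrarily close to $-1$. The same happens for every averaging fraction $\beta<1$, by taking $F=\frac12(1-\beta^{-1/2})\,\mathrm{id}$. For $\beta=1$, Theorem 4.1 makes this cosine nonnegative wherever it is defined.

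### 5.2 An averaged layer that is not a gradient

Let $R$ be a quarter turn of the plane and $F=(\mathrm{id}+R)/2$. This map is firmly nonexpansive and has nonzero curl. By Theorem 4.2, fully averaged layers approximate it, even if the exact layer is required to be a constrained Sparsemax.

### 5.3 Projection onto a thin cone

Take $n=2$, $\phi=0$, no auxiliary variables, and the two constraints
$$
\big(\pm\sqrt{k-1}\,x^{(1)}+x^{(2)}\big)/\sqrt2\le0 .
$$
Appendix D shows that an entry of $\partial x_k$ has magnitude at least $\sqrt{k-1}/4$ on an open cone of inputs. Both $x_k$ and $x^\star$ are positively homogeneous. Scaling $\theta$ toward zero therefore shows, for $k\ge18$, that no estimate $\|\partial x_k-\partial x^\star\|\le C\|x_k-x^\star\|$ of the form in [1, Theorem 4.1] holds here with $C$ independent of $\theta$.

## 6 Conclusion

The exact layer places no restriction on what truncated Alt-Diff can approximate. Averaging over the last fraction $\beta$ of the run imposes exactly one restriction, a Lipschitz bound on $2F-\mathrm{id}$. It thus gives an inexpensive stability guarantee that survives any change to the constraints during training.

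The approximation results are existence statements. They give no useful bound on the number of constraints or the depth, and they do not say that training will find these formulations. They also use auxiliary variables. We have not determined the attainable maps without auxiliary variables, or when the input enters the constraints.

# Appendix

## A Sensitivity of truncated Alt-Diff

Let $z=\nu-s$ and $z'=\nu'-s'$ be decompositions into positive and negative parts. Then $\langle\nu-\nu',s-s'\rangle=-\langle\nu,s'\rangle-\langle\nu',s\rangle\le0$. Hence, for every vector $e$,
$$
\langle e+(s-s'),\,e-(\nu-\nu')\rangle\ge\langle e,\,e-(z-z')\rangle . \tag{3}
$$

*Proof of Theorem 4.1.* Write $\Delta$ for the difference between the runs at two inputs. Put $\zeta_j=(\lambda_j,z_j)$ and $\pi_j=\langle\Delta\nabla\phi(w_j),\Delta w_j\rangle\ge0$. Subtract the first lines of (2) and take the inner product with $\Delta w_j$. We have
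$$
A\Delta w_j=\Delta\lambda_j-\Delta\lambda_{j-1},\qquad G\Delta w_j=\Delta z_j-\Delta\nu_{j-1}.
$$
Applying (3) with $e=\Delta z_j$ and multiplying by 4 gives
$$
\|2\Delta x_j-\Delta\theta\|^2+4\pi_j+4\langle\Delta\zeta_j,\Delta\zeta_j-\Delta\zeta_{j-1}\rangle\le\|\Delta\theta\|^2 . \tag{4}
$$
Since $2\langle e,e-e'\rangle\ge\|e\|^2-\|e'\|^2$ and $\Delta\zeta_0=0$, summation yields
$$
\sum_{j=1}^k\Big(\|2\Delta x_j-\Delta\theta\|^2+4\pi_j\Big)+2\|\Delta\zeta_k\|^2\le k\|\Delta\theta\|^2 . \tag{5}
$$
The first bound follows from convexity of the squared norm and $|W|\ge\beta k$.

For the second, use $4\langle e,e-e'\rangle\ge-\|e'\|^2$ in (4), and then (5) at depth $k-1$:
$$
\|2\Delta x_k-\Delta\theta\|^2\le\|\Delta\theta\|^2+\|\Delta\zeta_{k-1}\|^2\le\tfrac{k+1}2\|\Delta\theta\|^2 .\qquad\square
$$

## B Making ADMM follow a prescribed path

Intersecting $C_0$ with a box containing $\Pi(K)$ does not change $\Pi$ on $K$. We therefore assume that $C_0$ is a polytope. We write $\|w\|_M^2=w^TMw$.

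### B.1 Redundant boxes as proximal terms

Let $C=\{w:Gw\le h\}$ be a nonempty polytope, $f$ a convex quadratic objective, and $\bar M\succeq0$ a diagonal matrix. For a fixed $k$, consider
$$
\nabla f(w_j;\theta)+k\bar M(w_j-w_{j-1})+G^T(z_j+s_{j-1})=0,\qquad w_0=0, \tag{6}
$$
with $z_j,\nu_j,s_j$ as in (2). Since $C$ is bounded, $G$ is injective, so each step is a nonsingular linear system.

**Lemma B.1.** Suppose $(f,C)$ is a quadratic formulation, and let $S=(k\bar M/2)^{1/2}$. For large $H$, the rows $\pm Sw\le H\mathbf 1$ are redundant, and ADMM with these rows added produces the iterates $w_1,\dots,w_k$ of (6) for every $\theta\in K$. Moreover,
$$
\|w_j(\theta)-w_j(\theta')\|_{\bar M}\le\|\theta-\theta'\|\qquad(j\le k,\ \theta,\theta'\in K). \tag{7}
$$

*Proof.* Choose $H$ larger than $\|Sw\|_\infty$ for all $w\in C$ and all iterates of (6) with $j\le k$ and $\theta\in K$.

Suppose the two iterations agree before step $j$. The new rows then have zero multipliers, so $z_j^\pm=\pm Sw_j-H\mathbf 1$. Their slacks are $s_{j-1}^\pm=-z_{j-1}^\pm$ for $j\ge2$, and $s_0^\pm=0$. In both cases, their contribution to the first line of (2) is
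$$
S(z_j^++s_{j-1}^+)-S(z_j^-+s_{j-1}^-)=k\bar M(w_j-w_{j-1}).
$$
The iterations thus agree at step $j$, and $z_j^\pm<0$.

Finally, $\|\Delta z_j^+\|^2+\|\Delta z_j^-\|^2=k\|\Delta w_j\|_{\bar M}^2$, so (5) at depth $j$ gives (7). $\square$

### B.2 Following finitely many curves

Let $\xi\in\mathbb R^N$ have $x$ as its first $n$ coordinates. Fix diagonal matrices $M\succ0$ and $P\succeq0$, with the first $n$ diagonal entries of $P$ equal to 1. Put
$$
Q(\xi;\theta)=\tfrac12\xi^TP\xi-\theta^Tx .
$$
For a curve $\xi(t)$ and an input $\theta$, define its *force* by
$$
g(t)=-\nabla Q(\xi(t);\theta)-M\dot\xi(t). \tag{8}
$$

**Lemma B.2.** Let $\theta_p$ be finitely many points of $K$. Let $\xi_p:[0,1]\to\mathbb R^N$ be smooth curves whose forces $g_p$ at the inputs $\theta_p$ satisfy
$$
\langle g_p(t),\xi_q(t)-\xi_p(t)\rangle<0\qquad(p\ne q,\ 0\le t\le1). \tag{9}
$$
For every $\varepsilon>0$, there are arbitrarily large $k$ and quadratic formulations with $N+2$ variables such that $x^\star=\Pi$ on $K$ and the $\xi$-components $\xi^j$ of the iterates satisfy
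$$
\|\xi^j(\theta_p)-\xi_p(j/k)\|_M\le\|\xi_p(0)\|_M+\varepsilon\qquad(j\le k).
$$
Each such $\xi^j$ is 1-Lipschitz from $K$ to $(\mathbb R^N,\|\cdot\|_M)$.

*Proof.* We use variables $w=(\xi,\tau,\sigma)$ and choose constants $L,\Lambda,\mu,k,\eta$ in this order.

*Step 1: the polytope.* Let $t_l=l/L$ and $V_{p,l}=(\xi_p(t_l),t_l,t_l^2)$ for $0\le l\le L$. Let $C$ be the convex hull of these points and the points $((x,0),2,4)$ with $x\in C_0$. Write $C=\{Gw\le h\}$. For $l<L$, set
$$
\gamma_{p,l}=-L\langle g_p(t_l),\xi_p(t_{l+1})-\xi_p(t_l)\rangle,
\qquad
\psi_{p,l}=\big(g_p(t_l),\ \gamma_{p,l}+\Lambda(t_l+t_{l+1}),\ -\Lambda\big).
$$
Every generating point of $C$ has the form $V=(\xi,t,t^2)$, and
$$
\langle\psi_{p,l},V-V_{p,l}\rangle=\langle g_p(t_l),\xi-\xi_p(t_l)\rangle+\gamma_{p,l}(t-t_l)-\Lambda(t-t_l)(t-t_{l+1}).
$$
This is nonpositive in each of three cases.

- For $V=V_{q,l}$, it is nonpositive by (9).
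- For $V=V_{q,l+1}$, it equals $\langle g_p(t_l),\xi_q(t_{l+1})-\xi_p(t_{l+1})\rangle$. This vanishes if $q=p$. Otherwise it is negative for large $L$, by (9) and compactness.
- For all other generating points, $(t-t_l)(t-t_{l+1})>0$, so it is negative for large $\Lambda$.

Thus $\psi_{p,l}$ is normal to $C$ along the segment $[V_{p,l},V_{p,l+1}]$. By Farkas' lemma at the midpoint, $\psi_{p,l}=G^T\hat\nu_{p,l}$ for some $\hat\nu_{p,l}\ge0$ supported on rows that are active along the whole segment.

*Step 2: the exact layer.* Let $y$ denote all coordinates of $w$ other than $x$, and take
$$
f_\eta(w;\theta)=Q(\xi;\theta)-\mu\tau+\Lambda\sigma+\tfrac\eta2\|y\|^2,\qquad0\le\eta\le1 .
$$
For $\eta>0$ this is strongly convex, and it has the form (1) up to a term independent of $w$. At $w^\star=((\Pi\theta,0),2,4)$,
$$
-\nabla f_\eta(w^\star;\theta)=\big((\theta-\Pi\theta,0),\ \mu-2\eta,\ -\Lambda-4\eta\big).
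$$
Its inner product with $((x,0),2,4)-w^\star$ is nonpositive for $x\in C_0$. Its inner product with $V_{p,l}-w^\star$ is at most $-\mu$ plus a constant independent of $\mu$, $\eta$ and $\theta\in K$. For large $\mu$, therefore, $w^\star$ is optimal for all $\theta\in K$ and all $\eta\in[0,1]$.

*Step 3: a comparison trajectory.* Set $\eta=0$ and $\bar M=\mathrm{diag}(M,\mu,0)$. Fix $p$, and let $k$ be a multiple of $L$. Let $\hat w(t)$ be the piecewise affine curve with $\hat w(t_l)=V_{p,l}$. On $(t_l,t_{l+1}]$ put
$$
\hat\nu=\hat\nu_{p,l},\qquad\hat s=h-G\hat w,\qquad\hat z=\hat\nu-\hat s,
$$
and set $\hat z(0)=0$. For $t>0$, $\hat\nu$ and $\hat s$ are the positive and negative parts of $\hat z$. The total variation of $\hat z$ is finite and independent of $\mu$ and $k$.

A subscript $j$ on these functions denotes evaluation at $j/k$. Define the residual
$$
r_j=\nabla f_0(\hat w_j;\theta_p)+k\bar M(\hat w_j-\hat w_{j-1})+G^T\hat\nu_j . \tag{10}
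$$
By (8), its $\xi$-component is $O(1/L)$, with a constant depending only on the curves, $P$ and $M$. Its $\tau$-component is $\gamma_{p,l}+\Lambda(t_l+t_{l+1})$, which does not depend on $\mu$. Its $\sigma$-component is zero. Taking $L$ large, and then $\mu$ large, ensures
$$
|\langle r_j,e\rangle|\le\tfrac\varepsilon2\|e\|_{\bar M}\quad\text{for all }e .
$$

*Step 4: stability.* Let $(w_j,z_j)$ solve (6) with objective $f_0$ at $\theta_p$. Put
$$
\tilde w_j=w_j-\hat w_j,\qquad\tilde z_j=z_j-\hat z_j,\qquad E_j^2=\|\tilde w_j\|_{\bar M}^2+\|\tilde z_j\|^2/k .
$$
We have
$$
z_j+s_{j-1}-\hat\nu_j=\tilde z_j+(s_{j-1}-\hat s_j),
\qquad
G\tilde w_j=\tilde z_j-(\nu_{j-1}-\hat\nu_j).
$$
By (3), the inner product of these two vectors is at least
$$
\langle\tilde z_j,\ \tilde z_j-\tilde z_{j-1}+\hat z_j-\hat z_{j-1}\rangle .
$$
Subtract (10) from (6), and take the inner product with $\tilde w_j/k$. Convexity of $f_0$ and the Cauchy–Schwarz inequality give
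$$
E_j^2\le E_jE_{j-1}+\frac{\|\hat z_j-\hat z_{j-1}\|}{\sqrt k}E_j+\frac{\varepsilon}{2k}E_j .
$$
Since $E_0=\|\xi_p(0)\|_M$, it follows that
$$
E_j\le\|\xi_p(0)\|_M+\frac{\mathrm{Var}(\hat z)}{\sqrt k}+\frac\varepsilon2\qquad(j\le k).
$$
Choose $k$ so that the middle term is at most $\varepsilon/4$ for every $p$. The first $k$ iterates of (6) depend continuously on $\eta$, so a small $\eta>0$ changes them by at most $\varepsilon/4$ in $\|\cdot\|_{\bar M}$ at each $\theta_p$. Lemma B.1 now turns (6) into ADMM and supplies the Lipschitz bound. $\square$

### B.3 Following monotone paths

Condition (9) can be weakened to strict monotonicity.

**Lemma B.3.** Let $\xi:[0,1]\times K\to\mathbb R^N$ be continuous, and smooth in $t$. Suppose its force $g(t,\theta)$ satisfies
$$
\langle g(t,\theta)-g(t,\theta'),\ \xi(t,\theta)-\xi(t,\theta')\rangle>0\qquad(\theta\ne\theta',\ 0\le t\le1). \tag{11}
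$$
For every $\varepsilon>0$, there are arbitrarily large $k$ and quadratic formulations with $3N+4$ variables such that $x^\star=\Pi$ on $K$ and
$$
\|\xi^j(\theta)-\xi(j/k,\theta)\|_M\le\sup_K\|\xi(0,\cdot)\|_M+\varepsilon\qquad(j\le k,\ \theta\in K).
$$
The objective is $Q$ plus a convex quadratic independent of $\theta$.

*Proof.* Choose a finite net $\{\theta_p\}$ of $K$, with corresponding curves $\xi_p$ and forces $g_p$. Define
$$
X_p=(\xi_p,1),\qquad Y_p=(g_p,-\langle g_p,\xi_p\rangle),\qquad c_{pq}=\langle Y_p,X_q\rangle=\langle g_p,\xi_q-\xi_p\rangle .
$$
By (11), $c_{pq}+c_{qp}<0$ for $p\ne q$.

Append to $\xi_p$ the rotating coordinates
$$
o_p(t)=\frac{e^{i\omega t}}{\sqrt{2\omega}}\big(X_p(t)-iY_p(t)\big)\in\mathbb C^{N+1}\cong\mathbb R^{2N+2}.
$$
Extend $P$ by zero and $M$ by the identity, so that the new coordinates have force $-\dot o_p$. In the real inner product, $\langle iZ,Z\rangle=0$ for every $Z$, and
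$$
\langle i(X_p-iY_p),X_q-iY_q\rangle=c_{pq}-c_{qp}.
$$
For the extended curves, the left side of (9) is therefore
$$
c_{pq}-\langle\dot o_p,o_q-o_p\rangle=\tfrac12(c_{pq}+c_{qp})+O(1/\omega),
$$
uniformly in $t$. For large $\omega$ this is negative, and $o_p(0)$ is arbitrarily small.

Lemma B.2 gives the required estimate on the net, with $\varepsilon/2$ in place of $\varepsilon$. The iterates are 1-Lipschitz in $\|\cdot\|_M$ whatever net was chosen, and $\xi$ is uniformly continuous. A sufficiently fine net thus gives the estimate on all of $K$. $\square$

## C Characterization of the attainable layers

In Theorem 4.2, statement 3 implies statement 2 by convexity of the norm, and statement 2 implies statement 1 by Theorem 4.1. We prove that statement 1 implies statement 3.

Put $\Phi=2F-\mathrm{id}$. Compose $\Phi$ with the projection onto $K$, mollify, and multiply by a constant slightly below 1. This changes $\Phi$ arbitrarily little in $\|\cdot\|_K$. We may therefore assume that $\Phi$ is smooth and that
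$$
\beta^{-1}I-\partial\Phi^T\partial\Phi\succ0\quad\text{on }K .
$$

We use the following case of the Nash–Kuiper theorem [17, 18]: *every smooth Riemannian metric on a closed ball in $\mathbb R^n$ equals $\partial U^T\partial U$ for some $C^1$ map $U$ from the ball to $\mathbb R^{n+1}$.* Apply it to the metric above, and set $T=(\Phi,U)$. Then
$$
\partial T^T\partial T=\beta^{-1}I. \tag{12}
$$
Since $K$ is convex, $T$ is $\beta^{-1/2}$-Lipschitz.

### C.1 Approximation of values

Fix a smooth nondecreasing function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $0<\delta<\beta/3$ and $0<\iota<1/2$, define
$$
\begin{aligned}
a(t)&=\iota+(\tfrac12-\iota)\chi(t/\delta),\\
\ell(t)&=\sqrt{1-\delta}\ \chi\big((t-1+\beta)/\delta-2\big),\\
\alpha(t)^2&=\iota^2+\tfrac12\int_0^t\Big((1-\delta)\chi(t'/\delta-1)-\ell(t')^2/\beta\Big)\,dt' .
\end{aligned}
$$
For $t\le1$, the integral is at least
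$$
(1-\delta)\Big[(t-2\delta)_+-\beta^{-1}(t-2\delta-1+\beta)_+\Big]\ge0 .
$$
So the positive root $\alpha\ge\iota$ is smooth.

Take $\xi=(x,u,v)\in\mathbb R^n\times\mathbb R^{n+1}\times\mathbb R^n$, with
$$
x=a(t)\theta+\tfrac12\ell(t)\Phi(\theta),\qquad u=\tfrac12\ell(t)U(\theta),\qquad v=\alpha(t)\theta . \tag{13}
$$
Let $P=\mathrm{diag}(I,I,0)$ and $M=\mathrm{diag}(\kappa I,\kappa I,I)$. The variable $v$ accumulates sensitivity to $\theta$ before the averaging window and releases it during the window.

The left side of (11) equals
$$
\langle\Delta\theta-\Delta x,\Delta x\rangle-\|\Delta u\|^2-\alpha\dot\alpha\|\Delta\theta\|^2-\kappa\big(\langle\Delta\dot x,\Delta x\rangle+\langle\Delta\dot u,\Delta u\rangle\big).
$$
For $t\le\delta$, this is $a(1-a-\kappa\dot a)\|\Delta\theta\|^2$. For $t\ge\delta$ we have $a=1/2$, and it is at least
$$
\Big(\tfrac14-\tfrac{\ell^2}{4\beta}-\alpha\dot\alpha-c\kappa\Big)\|\Delta\theta\|^2\ge\Big(\tfrac\delta4-c\kappa\Big)\|\Delta\theta\|^2,
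$$
where $c$ depends only on $\beta$, $\delta$ and $\chi$. Hence (11) holds for a small $\kappa>0$ that does not depend on $\iota$.

Fix this $\kappa$. Since $\xi(0,\theta)=(\iota\theta,0,\iota\theta)$, we can make both terms of the bound in Lemma B.3 as small as we like. We obtain arbitrarily large $k\ge1/\delta$ and formulations with $3(3n+1)+4=9n+7$ variables such that $x^\star=\Pi$ on $K$ and
$$
\|(x_j,u_j)(\theta)-(x,u)(j/k,\theta)\|\le\delta\qquad(j\le k,\ \theta\in K).
$$

Put $T_j=(2x_j-\mathrm{id},\,2u_j)$. These maps are bounded on $K$ independently of $\delta$. For $j/k\ge1-\beta+3\delta$, we have $\sup_K\|T_j-T\|=O(\delta)$. The other indices make up an $O(\delta)$ fraction of $W$. Therefore
$$
\frac1{|W|}\sum_{j\in W}\sup_K\|T_j-T\|^2\longrightarrow0\qquad(\delta\to0). \tag{14}
$$

### C.2 Approximation of Jacobians

The function $\phi$ is $\frac12\|u\|^2$ plus a convex function, so $\pi_j\ge\|\Delta u_j\|^2$ in (5). Thus
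$$
\sum_{j\in W}\|\Delta T_j\|^2\le k\|\Delta\theta\|^2 .
$$
Differentiating in each coordinate direction and using (12), we get
$$
\frac1{|W|}\sum_{j\in W}\|\partial T_j\|^2\le\frac n\beta=\|\partial T\|^2\quad\text{almost everywhere on }K .
$$
Let $\bar T$ be the average of $T_j$ over $W$. Expanding the square gives
$$
\frac1{|W|}\sum_{j\in W}\|\partial T_j-\partial T\|_{L^2(K)}^2\le2\langle\partial T-\partial\bar T,\partial T\rangle_{L^2(K)} . \tag{15}
$$
The maps $\bar T$ are $\beta^{-1/2}$-Lipschitz, and they converge uniformly to $T$ by (14). Their Jacobians therefore converge to $\partial T$ weakly in $L^2(K)$, so the right side of (15) tends to zero.

The first $n$ coordinates of $T_j-T$ are $2(x_j-F)$. Hence (14) and (15) prove statement 3. $\square$

### C.3 The last iterate and the stopping test

*Proof of Corollary 4.3.* Choose $\beta\le1/2$ with $\beta^{-1/2}\ge\mathrm{Lip}(2F-\mathrm{id})$. By Theorem 4.2, some $j\in W$ satisfies $\|x_j-F\|_K\le\varepsilon$, and we may assume $j\ge3$. Rename this index $k$.

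For the stopping test, append an independent scalar variable $y'$ with objective $\frac12(y'-B)^2$ and rows
$$
\pm\big(y'-B(1+c)\big)/\sqrt2\le H,
$$
where $B,c>0$ and $H$ is large. The computation in Lemma B.1 gives $y'_j=B(1+c2^{-j})$. The other coordinates are unchanged. As $B\to\infty$,
$$
\frac{\|w_j-w_{j-1}\|}{\|w_{j-1}\|}\longrightarrow\frac c{2^j+2c}\qquad(2\le j\le k),
$$
uniformly on $K$. The limit decreases strictly in $j$, and it increases from 0 to $1/2$ with $c$. Choose $c$ so that the tolerance lies strictly between its values at $k-1$ and $k$. For large $B$, the test first succeeds at step $k$. $\square$

## D Growth of the Jacobian

*Proof of Theorem 4.5.* The upper bound follows from Theorem 4.1. For the lower bounds it suffices to take $n=2$, since unconstrained coordinates can be added.

*A common construction.* Start from an instance of (6) with scalar input $\theta_1$, in which a scalar variable $v$ has the proximal term $m(v_j-v_{j-1})$. Add an output $x^{(2)}$ with input $\theta_2<0$. Replace the two box rows for $v$ by
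$$
\big(\pm\sqrt m\,v+x^{(2)}\big)/\sqrt2\le0 .
$$

Suppose both new rows have $z_i^\pm<0$ for $1\le i<j$. At step $j$ they contribute $m(v_j-v_{j-1})$ to the equation for $v$, and $x_j^{(2)}-x_{j-1}^{(2)}$ to the equation for $x^{(2)}$. So the old variables are unchanged through step $j$, and $x_j^{(2)}=(1-2^{-j})\theta_2$.

Using the iterates of the original instance, define
$$
R_i(\theta_1)=\frac{\sqrt m\,|v_i(\theta_1)|}{1-2^{-i}} .
$$
If $\max_{i<j}R_i(\theta_1)<-\theta_2<R_j(\theta_1)$, the supposition holds by induction, and $z_j^+$ and $z_j^-$ have opposite signs. At the next step, the equation for $x^{(2)}$ reads
$$
2x_{j+1}^{(2)}=\theta_2-\frac{|z_j^+|+|z_j^-|}{\sqrt2}=\theta_2-\sqrt m\,|v_j(\theta_1)| .
$$
Consequently, on any open interval of $\theta_1$ where $R_j$ is affine, positive and larger than all earlier $R_i$,
$$
\Gamma_{j+1}\ge\tfrac12(1-2^{-j})\,|R_j'| . \tag{16}
$$

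*The bound at every depth.* Take $v=x^{(1)}$, $\phi=0$, no other constraints, and $m=j=k-1$. Then
$$
v_i=(1-r^i)\theta_1,\qquad r=\frac m{m+1}.
$$
For $m>1$, the ratio $(1-r^i)/(1-2^{-i})$ increases strictly with $i$. Indeed, it is a positive multiple of $\sum_{l<i}r^l/\sum_{l<i}2^{-l}$, and the ratio $(2r)^l$ of the summands increases. For $m=1$ there is no earlier index. Since $r^m\le1/2$, inequality (16) gives $\Gamma_k\ge\sqrt{k-1}/4$.

*The leading constant.* Use the path (13) with scalar input in $K=[1,2]$ and with $\ell\equiv0$, also in the definition of $\alpha$. The verification of (11) is unchanged, and $\alpha(t)\to\sqrt{t/2}$ uniformly as $\delta,\iota\to0$. For every small $\varepsilon>0$, Lemma B.3 therefore gives arbitrarily large $k$ and instances with $m=k$ such that
$$
\big|v_i(\theta_1)-\sqrt{i/(2k)}\,\theta_1\big|\le\varepsilon\qquad(i\le k,\ \theta_1\in[1,2]).
$$
For large $k$, the function $R=\max_{i\le k}R_i$ then satisfies $|R/\sqrt k-\theta_1/\sqrt2|\le3\varepsilon$.

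All the $R_i$ are continuous and piecewise affine. Divide $[1,2]$ into finitely many intervals, in the interior of each of which they are affine and have a fixed order. On one of these intervals,
$$
R'\ge R(2)-R(1)\ge\sqrt k\,(1/\sqrt2-6\varepsilon).
$$
Let $j$ be the least index attaining the maximum there. Since $R_j/\sqrt k\le2\big(\sqrt{j/(2k)}\,\theta_1+\varepsilon\big)$, we have $k/5\le j\le k$ for small $\varepsilon$. By (16),
$$
\Gamma_{j+1}\ge\tfrac12(1-2^{-j})\big(1/\sqrt2-6\varepsilon\big)\sqrt j .
$$
Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\limsup_k\Gamma_k/\sqrt k\ge1/\sqrt8$. $\square$
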